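# Minimax Rates for Offline Policy Evaluation with Learned Representations

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Offline Policy Evaluation (OPE) when a $d$-dimensional representation must be chosen from a class $\Phi$, with an auxiliary class $\mathcal G$ describing expected next features. Chang, Wang, Kallus and Sun (2022) obtain error of order $d/\sqrt N$ from $N$ transitions when some member of $\Phi$ is linear Bellman complete and has coverage. Existing analyses of Bellman residual minimization reduce this to $\sqrt{d/N}$. We give an estimator whose error is at most a universal constant times

$$\frac{(1+W)\sqrt C}{1-\gamma}\left(\sqrt{\frac LN}+\min\left\{\frac{(dL)^{1/4}}{\sqrt N},\ \frac{L^{1/6}}{N^{1/3}}\right\}\right).$$

Here $L$ is logarithmic in $|\Phi||\mathcal G|/\delta$, $W$ bounds the value weights, and $C$ is a second-moment concentrability coefficient. The bound holds for every $N$. It needs neither Bellman completeness nor an eigenvalue condition, and $\mathcal G$ has to be correct only up to unknown linear maps. For fixed $C$ and $\delta$, we prove a lower bound that matches in all remaining parameters, even when a Bellman complete representation with coverage exists. If $\mathcal G$ lists the expected next features exactly, as Chang et al. assume, we show that the minimax rate consists of the first term alone.

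## 1 Introduction

Offline Reinforcement Learning (RL) with linear functions depends on having a good representation, and such a representation usually has to be learned from the same offline data. Chang et al. (2022) gave an end-to-end guarantee for this problem. Their algorithm, BCRL, searches a class $\Phi$ for an approximately Bellman complete feature with good coverage, and then evaluates the policy by least squares. Under stochastic transitions, it uses a class $\mathcal G$ of expected next features to correct the double sampling bias. Its sample complexity is quadratic in $d$, because it fits a $d\times d$ transition matrix.

Minimizing the Bellman residual over all linear functions of all candidate features gives sample complexity linear in $d$. This is the cost of fitting one weight vector. However, OPE asks for a single number. To reject a proposed value, it suffices to detect that no weight vector of moderate norm is compatible with that value and with the Bellman equation. Such a test can be cheaper than estimating the weights.

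We turn this observation into an estimator and show that its rate is optimal. Suppressing $C$, $W$ and $\gamma$, accuracy $\epsilon$ requires, and is achieved with, a sample size of order

$$\frac{L}{\epsilon^2}+\min\left\{\frac{\sqrt{dL}}{\epsilon^2},\frac{\sqrt L}{\epsilon^3}\right\}.$$

The best earlier bounds that we know for this setting are $\tilde O((d+L)/\epsilon^2)$ and the dimension-free $O(L/\epsilon^4)$.

The main difficulty is that the linear system being tested has noisy coefficients and may be singular. We run an undamped stochastic primal-dual iteration twice and take inner products between the two runs. The noise in one run can be much larger than the signal, but it is small in each fixed direction, and so contributes little to the inner product.

### 1.1 Related Work

**OPE with rich function classes:** Bellman residual minimization with an auxiliary class is due to Antos et al. (2008), and was analyzed further by Chen and Jiang (2019), Xie and Jiang (2020) and Uehara et al. (2021). Applying these analyses to a union of norm-bounded linear classes gives the two earlier bounds above. Liu et al. (2025) and van der Laan et al. (2026) select among value functions without an auxiliary class. They instead require matrix conditioning, coercivity, or an accurate occupancy ratio.

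**OPE with a given representation:** Duan et al. (2020) and Amortila et al. (2026) obtain dimension-free leading terms for one known, correctly specified feature, after a burn-in that depends on the dimension. Our lower bound shows that the dimension enters the leading term as soon as there are two candidate features.

**Testing versus estimation:** Square-root dependence on dimension is familiar from goodness-of-fit testing (Ingster and Suslina, 2003), estimating learnability (Kong and Valiant, 2018), and inference with many weak instruments (Mikusheva and Sun, 2022). Removing a variance bias through products of independent samples is also classical; see Angrist and Krueger (1995) and, in RL, Feng et al. (2019). Our iteration is an undamped version of gradient TD (Sutton et al., 2009) in its saddle-point form (Liu et al., 2015). What we add is a testing rate in the presence of a $d$-dimensional nuisance vector that need not be identified.

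**Lower bounds:** Our hard instances use the planted subsets and unreachable states of Foster et al. (2022), together with Ingster's mixture method. Xi and Xie (2026) hide low-variance states among high-variance states to obtain the sharp horizon dependence for offline policy learning. The same mechanism gives our horizon factor. Our contribution is the joint dependence on $d$, $|\mathcal G|$ and $N$.

## 2 Preliminaries

We consider a discounted MDP with discount $\gamma\in(0,1)$, reward function $|r|\le1$, and target policy $\pi_e$. Write $x=(s,a)$. The dataset contains $N$ i.i.d. tuples $(x,r(x),s')$, with $x\sim\nu$ and $s'\sim P(\cdot\mid x)$. For a scalar or vector function $f$, let

$$f'=\mathbb E_{a'\sim\pi_e(s')}f(s',a'),\qquad Pf(x)=\mathbb E[f'\mid x].$$

For scalar $f$, the Bellman operator is $\mathcal Tf=r+\gamma Pf$.

For an initial state distribution $p_0$, let $V_{p_0}$ be the discounted value of $\pi_e$ and $d_{p_0}$ its normalized occupancy measure. We write $\mathbb E_{p_0}f$ for the mean of $f(s,a)$ under $s\sim p_0$, $a\sim\pi_e(s)$. For bounded $f$, telescoping gives

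$$\mathbb E_{d_{p_0}}r=(1-\gamma)V_{p_0},\qquad \mathbb E_{d_{p_0}}[f-\gamma Pf]=(1-\gamma)\mathbb E_{p_0}f.\tag{1}$$

Define $C(p_0)=\mathbb E_\nu(\mathrm d d_{p_0}/\mathrm d\nu)^2$ and $C_\infty(p_0)=\|\mathrm d d_{p_0}/\mathrm d\nu\|_\infty$. Both are infinite if the density does not exist, and $1\le C\le C_\infty$.

The classes $\Phi$ and $\mathcal G$ are finite, nonempty sets of maps from state-action pairs into the unit ball of $\mathbb R^d$. Our rate is

$$\varepsilon(n,L)^2:=\frac Ln+\min\left\{\frac{\sqrt{dL}}n,\ \frac{L^{1/3}}{n^{2/3}}\right\}.$$

**Notation** We use $\|\cdot\|$ for Euclidean and spectral norms, $B_W$ for the ball of radius $W$ in $\mathbb R^d$, and $\|f\|_\nu^2=\mathbb E_\nu\|f\|^2$. The symbol $\lesssim$ hides universal constants only.

## 3 Testing Linear Moment Equations

We first treat the problem that arises for one fixed representation. Let $(u,z,y)$ consist of two random vectors and a random scalar, and set $A=\mathbb E[uz^\top]$ and $b=\mathbb E[uy]$. We want to know whether $A\theta=b$ has an approximate solution of moderate norm.

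Fix $k,L\ge1$ and an even integer $T\ge2$. Set

$$\Lambda=L+\sqrt{kL},\qquad h=\frac{c_0}{\sqrt{T\Lambda}},\qquad c_0=10^{-6},$$

and assume

$$\|z\|\le1,\quad |y|\le Y,\quad \mathbb E[uu^\top]\preceq I,\quad\mathbb E\|u\|^2\le k,\quad\|u\|^2\le T/\Lambda.\tag{2}$$

> **Algorithm 1: Two-Run Score**
>
> 1. On $T$ independent copies of $(u,z,y)$, start from $w_0=0$, $\theta_0=0$ and iterate
> $$w_t=w_{t-1}+hu_t(y_t-z_t^\top\theta_{t-1}),\qquad\theta_t=\theta_{t-1}+hz_tu_t^\top w_{t-1}.$$
> Write $X_t=(w_t,\theta_t)$.
> 2. Repeat on $T$ fresh copies to obtain $\tilde X_t$.
> 3. Return $\hat S=\frac1T\sum_{t=1}^T\langle X_t,\tilde X_t\rangle$.

Let $\bar X_t=\mathbb EX_t$ and $S=\frac1T\sum_{t=1}^T\|\bar X_t\|^2$. Up to constants, $S$ is the optimal value of a ridge regression problem.

**Proposition 3.1.** *Assume (2). Every $\theta$ satisfies $\sqrt S\le3\|\theta\|+2hT\|b-A\theta\|$. Conversely, $\max_{t\le T}\|\bar X_t\|\le12\sqrt S$, and some $\theta$ satisfies*

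$$\max\{\|\theta\|,\ hT\|b-A\theta\|\}\le12\sqrt S.$$

**Theorem 3.2 (Concentration of the score).** *Under (2), with probability at least $1-14e^{-L}$,*

$$|\hat S-S|\le(Y^2+S)/8.$$

The proofs are in Appendix B. Together, these results let us detect residuals of order $\sqrt{\Lambda/T}$, although estimating the vector $b$ can already cost $\sqrt{k/T}$. No lower bound on the singular values of $A$ is required.

## 4 Representation Learning

The end-to-end theorem of Chang et al. (2022) makes two assumptions.

- **(BC)** Some $\phi^\star\in\Phi$ satisfies $\mathbb E_\nu[\phi^\star\phi^{\star\top}]\succeq\beta I$ with $\beta>0$, and is linear Bellman complete. That is, for each $\theta\in B_W$ there is $\theta^+\in B_W$ with $\mathcal T(\theta^\top\phi^\star)=\theta^{+\top}\phi^\star$, $\nu$-almost everywhere.
- **(G)** For every $\phi\in\Phi$, we have $\gamma P\phi\in\mathcal G$.

It also requires $N\gtrsim(d+\log(|\Phi|/\delta))/\beta^2$. Its statistical error is then

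$$\tilde O\left(\frac{1+W}{(1-\gamma)^2\sqrt N}\left[\sqrt{C_\infty(p_0)}\Big(d(1+W)\sqrt{\log\tfrac{|\Phi|}{\delta}}+\gamma\sqrt{\log\tfrac{|\mathcal G|}{\delta}}\Big)+\frac d{\sqrt\beta}\right]\right).\tag{3}$$

We use a weaker condition. Throughout this section, $\delta\in(0,1)$, $L=\log(60|\Phi||\mathcal G|/\delta)$ and $\varepsilon=\varepsilon(N,L)$.

**Assumption 4.1 (Realizability up to linear maps).**

1. There are $\phi^\star\in\Phi$ and $\theta^\star\in B_W$ such that $f^\star=\theta^{\star\top}\phi^\star$ satisfies $\|f^\star-\mathcal Tf^\star\|_\nu\le(1+W)\varepsilon$.
2. For every $\phi\in\Phi$, there are $g\in\mathcal G$ and matrices $M,M'$ of norm at most one such that $\|\gamma P\phi-M\phi-M'g\|_\nu\le\varepsilon$.

Conditions (BC) and (G) imply Assumption 4.1 with both errors equal to zero. Indeed, under (BC) the map $\theta\mapsto\theta^+$ is well defined and affine, so it has a fixed point in $B_W$ by Brouwer's theorem. Under (G), take $M=0$ and $M'=I$.

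The unknown matrices matter. Under (G), a finite class must list $\gamma P\phi^\star$ exactly, including its $d\times d$ transition matrix. Under Assumption 4.1, these coefficients are free and are not counted in $\log|\mathcal G|$.

### 4.1 Algorithm

Let $\mu_\phi=\mathbb E_{p_0}\phi$. For any $\theta$, the function $j/(1-\gamma)+\theta^\top(\phi-\mu_\phi)$ predicts the value $j/(1-\gamma)$. Its temporal difference error is $2(y-z^\top\theta)$, where

$$y=\frac{r-j}2,\qquad z=\frac{\phi-\gamma\phi'-(1-\gamma)\mu_\phi}2.\tag{4}$$

We score each pair $(\phi,j)$ by testing whether some $\theta$ makes this error orthogonal to the functions $1,r,\phi,g$.

> **Algorithm 2: OPE by Testing Representations**
>
> 1. If $N<6L$, return $0$. Otherwise set $T=2\lfloor N/6\rfloor$ and $k=\min\{2d+2,\ T^{2/3}L^{-1/3}\}$. Define $\Lambda,h$ as in Section 3, and let $\tau=20\Lambda/T$. Form three disjoint data blocks of size $T$.
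> 2. For each $(\phi,g)\in\Phi\times\mathcal G$, let $\psi=\frac12(1,r,\phi,g)$. Let $\hat\Sigma$ be the average of $\psi\psi^\top$ on the first block, and set $u=(2(\hat\Sigma+\tau I))^{-1/2}\psi$.
> 3. Run Algorithm 1 on the other two blocks, with this $u$ and with $(y,z)$ from (4). Call the result $\hat S_{\phi,g}(j)$.
> 4. Return $\hat V=\hat\jmath/(1-\gamma)$, where
> $$(\hat\phi,\hat\jmath)\in\arg\min_{\phi\in\Phi,\,j\in\mathbb R}\ \max_{g\in\mathcal G}\ \{1+j^2+\hat S_{\phi,g}(j)\}.$$
> Return $0$ if there is no minimizer.

Each score is a quadratic polynomial in $j$, so three evaluations determine it. The algorithm does not use $W$, $\beta$ or $C(p_0)$.

### 4.2 Sample Complexity Analysis

**Theorem 4.2.** *Under Assumption 4.1, for every $N$ and every $p_0$, Algorithm 2 satisfies, with probability at least $1-\delta$,*

$$|\hat V-V_{p_0}|\lesssim\frac{(1+W)\sqrt{C(p_0)}}{1-\gamma}\ \varepsilon(N,L).$$

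*Suppose instead that each $\mu_\phi$ is rounded to an $N^{-1/2}$-net of $B_1$ of size at most $(3N)^d$, and that the algorithm uses $L'=L+d\log(3N)$ in place of $L$. Then the bound holds for all $p_0$ simultaneously, with $\sqrt{L'/N}$ in place of $\varepsilon(N,L)$.*

*Proof Sketch.* Theorem 3.2 shows that each empirical objective is within a constant factor of its population version, for all $j$ at once. By Proposition 3.1, the realizable feature attains objective $O((1+W)^2)$ against every $g$, so the selected pair does too. Take the $g$ that describes $P\hat\phi$. The converse in Proposition 3.1 then yields a function that predicts $\hat V$ and has Bellman residual $O((1+W)\varepsilon)$. The algorithm never has to find this function: its existence and (1) prove the bound. The full proof is in Appendix C. ∎

Under the exact assumptions (BC) and (G), the dimension disappears altogether. This has a short separate proof, which uses the noiseless rewards to determine the weights.

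**Theorem 4.3.** *Assume (BC), (G) and $N\ge4\beta^{-1}\log(2d/\delta)$. There is an estimator $\hat f$ such that, with probability at least $1-\delta$, for all $p_0$,*

$$|\mathbb E_{p_0}\hat f-V_{p_0}|\lesssim\frac{(1+W)\sqrt{C(p_0)}}{1-\gamma}\sqrt{\frac LN}.$$

**Comparison to BCRL** Both theorems remove $\beta$ and a factor $1/(1-\gamma)$ from (3). They also replace $C_\infty$ by $C$ and make the dependence on $W$ linear. Theorem 4.3 removes the factor $d$ under the original hypotheses. Theorem 4.2 reduces it to at most $d^{1/4}$ in a larger model, with no burn-in.

For deterministic transitions, no auxiliary class has to be supplied. One can take $\mathcal G=\{\gamma P\phi:\phi\in\Phi\}$, whose members are observed at the data points. Unlike BCRL, our estimators do not certify that the selected feature is Bellman complete.

## 5 Lower Bounds

Both rates are unavoidable, even with two candidate features, one of which satisfies (BC) with the largest possible order of $\beta$.

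**Theorem 5.1.** *There is a universal $c>0$ with the following property. Let $\gamma\in[1/2,1)$, $1\le W\le1/(1-\gamma)$ and $C\ge32$. Let $d\ge3$ and $K,N\ge1$ be integers, and put $L_K=\log(1+K)$.*

*In each case below there is a family of finite MDPs with common $\nu,p_0,\Phi,\mathcal G$ and $|\Phi|=2$. Each member satisfies (BC) with $\beta=c/d$, and has $C_\infty(p_0)\le C$. For every estimator, some member has*

$$\mathbb P\left(|\hat V-V_{p_0}|\ge cW\min\left\{1,\frac{\varepsilon_0}{1-\gamma}\right\}\right)\ge\frac13.$$

1. *Assumption 4.1 holds with zero errors, $|\mathcal G|=K$, and $\varepsilon_0=\varepsilon(N/C,L_K)$.*
2. *Condition (G) holds, $|\mathcal G|\le2K+2$, and $\varepsilon_0=\sqrt{CL_K/N}$.*

The proof is in Appendix D. The truncation reflects the fact that the estimate $0$ has error at most $W$.

For constant $\delta$, case 2 matches Theorem 4.3. Case 1 matches Theorem 4.2 for all $N$ and $d$ when $C$ is constant. It also matches the dependence on $C$ when $N\ge Cd^{3/2}\sqrt{L_K}$ or $d\le L_K$. In the remaining regime, our bounds differ by a factor of at most $O(C^{1/6})$.

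Letting $K$ grow shows that some auxiliary assumption is needed. With (BC) and concentrability alone, the worst-case error stays of order $W$ at every sample size.

## 6 Conclusion

We determined the minimax error of OPE with a learned representation at fixed concentrability. When expected next features are known up to linear maps, the sample complexity grows as $\sqrt d$, and the best dimension-free rate is $N^{-1/3}$. When they belong to a known finite list, the rate has no dimension dependence. Our algorithm enumerates $\Phi\times\mathcal G$, and we have not optimized its constants. A practical version for neural classes, and the remaining factor $C^{1/6}$, are left open.

# Appendices

## A Technical Lemmas

We write $\mathbb E_{t-1}$ for expectation given the first $t-1$ samples. We use two published inequalities.

**Freedman's inequality** (Freedman, 1975). Let scalar martingale differences be bounded in absolute value by $B$, with total conditional variance at most $v$. With probability at least $1-e^{-\lambda}$, all their partial sums are at most $\sqrt{2v\lambda}+2B\lambda/3$.

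**Matrix Bernstein inequality** (Tropp, 2015, Theorem 7.7.1). Let $H_t$ be independent, centered, symmetric matrices with $\|H_t\|\le B$ and $\sum_t\mathbb EH_t^2\preceq V$. For $a\ge\sqrt{\|V\|}+B/3$,

$$\mathbb P\Big(\lambda_{\max}\Big(\sum_tH_t\Big)\ge a\Big)\le\frac{4\operatorname{tr}V}{\|V\|}\exp\left(-\frac{a^2/2}{\|V\|+Ba/3}\right).$$

**Lemma A.1.** *Let $k,\lambda\ge1$, and let $D_1,\dots,D_T$ be vector martingale differences with*

$$\mathbb E_{t-1}[D_tD_t^\top]\preceq\sigma^2I,\qquad\mathbb E_{t-1}\|D_t\|^2\le\sigma^2k,\qquad\|D_t\|\le2\sigma\sqrt{T/\lambda}.$$

*Each of the following holds with probability at least $1-2e^{-\lambda}$.*

*(a) For a given predictable sequence with $\|v_t\|\le1$, we have $\max_t|\sum_{s\le t}\langle v_s,D_s\rangle|\le3\sigma\sqrt{T\lambda}$.*

*(b) We have $\max_t\|\sum_{s\le t}D_s\|\le7\sigma\sqrt{T(k+\lambda)}$.*

*Proof.* Take $\sigma=1$. Since $\sqrt2+4/3<3$, Freedman's inequality gives each side of (a) with failure probability $e^{-\lambda}$.

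For (b), let $Z_t=\sum_{s\le t}D_s$ and $q=\sqrt{T(k+\lambda)}$. The centered variables $\|D_t\|^2-\mathbb E_{t-1}\|D_t\|^2$ are bounded by $4T/\lambda$ and have conditional variance at most $4Tk/\lambda$. Hence, except with probability $e^{-\lambda}$,

$$\sum_t\|D_t\|^2\le Tk+T\sqrt{8k}+8T/3\le5q^2.$$

Also apply the upper side of (a) to $v_s=Z_{s-1}\mathbf 1\{\|Z_{s-1}\|\le7q\}/(7q)$. On both events, a first time $t$ with $\|Z_t\|>7q$ would satisfy

$$49q^2<\|Z_t\|^2=\sum_{s\le t}\|D_s\|^2+2\sum_{s\le t}\langle Z_{s-1},D_s\rangle\le5q^2+42q^2,$$

which is impossible. ∎

**Lemma A.2 (Whitening).** *Fix $(\phi,g)$ in Algorithm 2, with $N\ge6L$, and let $\Sigma=\mathbb E_\nu[\psi\psi^\top]$. With probability at least $1-16e^{-L}$ over the first block,*

$$\tfrac12(\Sigma+\tau I)\preceq\hat\Sigma+\tau I\preceq\tfrac32(\Sigma+\tau I).\tag{5}$$

*On this event, $u$ satisfies the conditions in (2).*

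*Proof.* We have $T\ge N/6\ge L$, so $k\ge1$. We also have

$$\min\{2d+2,T/\Lambda\}\le k,\qquad ke^{-\Lambda}\le e^{-L}.\tag{6}$$

For the first inequality, if $k<2d+2$ then $\Lambda\ge(TL)^{1/3}$, so $T/\Lambda\le k$. The second follows from $\sqrt{kL}\ge\log k$, and holds for all $k,L\ge1$.

Let $\zeta=(\Sigma+\tau I)^{-1/2}\psi$. Since $\|\psi\|\le1$, we have $\|\zeta\|^2\le1/\tau$, $\mathbb E\zeta\zeta^\top\preceq I$ and $\mathbb E\|\zeta\|^2\le k$. Apply the matrix Bernstein inequality to $\pm(\zeta_t\zeta_t^\top-\mathbb E\zeta\zeta^\top)/T$, with

$$a=\tfrac12,\qquad B=\frac1{20\Lambda},\qquad V=B(\mathbb E\zeta\zeta^\top+e_1e_1^\top).$$

Here $B\le\|V\|\le2B$ and $\operatorname{tr}V\le(k+1)B$. Thus (5) fails with probability at most $8(k+1)e^{-\Lambda}\le16e^{-L}$.

The left side of (5) gives $\mathbb Euu^\top\preceq I$. Moreover $\|u\|^2\le1/(2\tau)\le T/\Lambda$, and then (6) gives $\mathbb E\|u\|^2\le k$. ∎

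## B Proofs for Linear Moment Equations

Condition (2) implies $\|A\|\le1$. Define

$$R=I+h\begin{pmatrix}0&-A\\A^\top&0\end{pmatrix}.$$

The block matrix is skew-symmetric, so $\|v\|^2\le\|Rv\|^2\le(1+h^2)\|v\|^2$. Since $Th^2\le1$,

$$\|R^{-t}\|\le1,\qquad\|R^t\|\le2\qquad(0\le t\le T).\tag{7}$$

The update satisfies $\mathbb E_{t-1}X_t=RX_{t-1}+h(b,0)$. Therefore $\bar X_t=h\sum_{s=0}^{t-1}R^s(b,0)$.

**Proof of Proposition 3.1.** For any $\theta$,

$$\bar X_t-(0,\theta)=R\big(\bar X_{t-1}-(0,\theta)\big)+h(b-A\theta,0).$$

Unrolling and using (7) gives $\|\bar X_t\|\le3\|\theta\|+2hT\|b-A\theta\|$, which proves the first claim.

Next, $\bar X_{s+t}=\bar X_s+R^s\bar X_t$. For $s,t\le T/2$, this gives $\|\bar X_t\|\le\|\bar X_s\|+\|\bar X_{s+t}\|$. Averaging over $s=1,\dots,T/2$ yields $\|\bar X_t\|\le4\sqrt S$. Every index up to $T$ is a sum of two indices in $[0,T/2]$, so the same identity and (7) give $\max_t\|\bar X_t\|\le12\sqrt S$.

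Finally, write $\bar X_t=(\bar w_t,\bar\theta_t)$ and take $\theta=\frac1T\sum_{t=0}^{T-1}\bar\theta_t$. Then $\|\theta\|\le12\sqrt S$ and $hT(b-A\theta)=\bar w_T$. ∎

For the concentration proof, put

$$m=\max\{Y,\max_{t\le T}\|\bar X_t\|\},\qquad\varrho=\sqrt{\Lambda/L}\ge1.$$

Both are deterministic, and we may assume $m>0$. The next lemma splits a run into a part close to its mean and a part that is small in each fixed direction.

**Lemma B.1.** *There is a decomposition $X_t=p_t+n_t$, depending only on the samples of that run, with the following properties.*

*(i) With probability at least $1-5e^{-L}$, for all $t\le T$,*

$$\|p_t-\bar X_t\|\le106c_0m,\qquad\|p_t\|\le3m,\qquad\|X_t\|\le5m\varrho.$$

*(ii) For any deterministic $v_1,\dots,v_T$, with probability at least $1-2e^{-L}$,*

$$\Big|\frac1T\sum_t\langle v_t,n_t\rangle\Big|\le\frac{30c_0m}{\varrho}\max_t\|v_t\|.$$

*Proof.* Let $\Delta_t=y_t-z_t^\top\theta_{t-1}$, and let $\Delta_t^c$ be its clipping to $[-5m,5m]$. The clipping is used only in the analysis. The increment $(X_t-X_{t-1})/h$ is the sum of

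$$G_t^1=(u_t\Delta_t^c,0),\qquad G_t^2=(0,z_tu_t^\top w_{t-1}),\qquad G_t^3=(u_t(\Delta_t-\Delta_t^c),0).$$

Define martingales $Z_t^i=h\sum_{s\le t}R^{-s}(G_s^i-\mathbb E_{s-1}G_s^i)$. Then

$$X_t=\bar X_t+R^t(Z_t^1+Z_t^2+Z_t^3).$$

Set $n_t=R^tZ_t^1$ and $p_t=X_t-n_t$.

*The clipped part.* By (2) and (7), the increments $D_s$ of $Z^1$ satisfy Lemma A.1 with $\sigma=5mh$, for every $\lambda\in[1,\Lambda]$. We have

$$\frac1T\sum_t\langle v_t,n_t\rangle=\sum_s\Big\langle\frac1T\sum_{t\ge s}(R^t)^\top v_t,\ D_s\Big\rangle.$$

The coefficient vectors have norm at most $2\max_t\|v_t\|$, so Lemma A.1(a) with $\lambda=L$ proves (ii). Since $L(k+L)\le\Lambda^2$, Lemma A.1(b) also gives, except with probability $2e^{-L}$,

$$\max_t\|Z_t^1\|\le35c_0m\sqrt{(k+L)/\Lambda}\le m\varrho.\tag{8}$$

*Stopping.* Let $t^\circ$ be the first time at which $\|Z_t^1\|>m\varrho$ or $\|Z_t^2+Z_t^3\|>m$, with $t^\circ=\infty$ if there is none. For $s\le t^\circ\wedge T$,

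$$\|X_{s-1}\|\le m+2m\varrho+2m\le5m\varrho.$$

*The second part.* The increments of $Z^2$ stopped at $t^\circ$ therefore satisfy Lemma A.1 with $\sigma=5hm\varrho$, with $1$ in place of $k$, and with $\lambda=L$. Except with probability $2e^{-L}$,

$$\max_{t\le t^\circ\wedge T}\|Z_t^2\|\le35hm\varrho\sqrt{T(1+L)}\le50c_0m.\tag{9}$$

*The excess.* Let $\xi_s=\langle(0,z_s),R^{s-1}Z_{s-1}^1\rangle$. For $s\le t^\circ\wedge T$, we have $|\Delta_s|\le4m+|\xi_s|$ and $|\xi_s|\le2m\varrho$. Consequently,

$$|\Delta_s-\Delta_s^c|\le2m\varrho\,\mathbf 1\{|\xi_s|>m\}.$$

The $s$-th sample is independent of $Z_{s-1}^1$. Conditionally on that sample, Lemma A.1(a) with $\lambda=\Lambda$ gives $|\xi_s|\le30c_0m\le m$, except with probability $2e^{-\Lambda}$. By orthogonality of martingale increments and $ke^{-\Lambda}\le e^{-L}$,

$$\mathbb E\|Z_{t^\circ\wedge T}^3\|^2\le h^2T\cdot4m^2\varrho^2\cdot2ke^{-\Lambda}\le8c_0^2m^2e^{-L}.$$

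Doob's maximal inequality now gives, except with probability $e^{-L}$,

$$\max_{t\le t^\circ\wedge T}\|Z_t^3\|\le3c_0m.\tag{10}$$

On (8), (9) and (10), neither stopping condition holds at $t^\circ\wedge T$, because $53c_0<1$. Hence $t^\circ=\infty$, and (i) follows from (7). ∎

**Proof of Theorem 3.2.** Decompose both runs by Lemma B.1. Then

$$\langle X_t,\tilde X_t\rangle-\|\bar X_t\|^2=\langle n_t,\tilde X_t\rangle+\langle p_t,\tilde n_t\rangle+\big(\langle p_t,\tilde p_t\rangle-\|\bar X_t\|^2\big).$$

Apply (i) to both runs. Apply (ii) to each run conditionally on the other, with directions $\tilde X_t$ and $p_t$ respectively. The total failure probability is at most $14e^{-L}$.

On the remaining event, the time averages of the first two terms are at most $150c_0m^2$ and $90c_0m^2$ in absolute value. The third term is at most $106c_0m(3m+m)=424c_0m^2$ in absolute value. Proposition 3.1 gives $m^2\le144(Y^2+S)$, and $664\cdot144\,c_0<1/8$. ∎

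## C Proofs for Representation Learning

**Proof of Theorem 4.2.** If $N<6L$, the claim follows from $|V_{p_0}|\le1/(1-\gamma)$. Otherwise $N/6\le T\le N$, and

$$\varepsilon^2\le\Lambda/T\le12\varepsilon^2.$$

In particular, $hT\varepsilon\le c_0$, $1/(hT)\lesssim\varepsilon$ and $\sqrt\tau\lesssim\varepsilon$.

*Step 1: concentration for all $j$.* Fix $(\phi,g)$ and condition on a first block satisfying (5). The vector $z$ in (4) has norm at most one. For $a\in\mathbb R^2$, consider the response $y=(a_1r+a_2)/2$, which satisfies $|y|\le\|a\|$.

The iterates are linear in $a$. Thus $F(a)=\|a\|^2+S(a)$ and $E(a)=\hat S(a)-S(a)$ are quadratic forms, and $F$ is positive definite and nonrandom under our conditioning. Choose an $F$-orthonormal basis $a^1,a^2$, and apply Theorem 3.2 at $a^1$, $a^2$ and $(a^1+a^2)/\sqrt2$.

In this basis, $E$ has diagonal entries at most $1/8$ and off-diagonal entries at most $1/4$ in absolute value. Hence $|E|\le F/2$ everywhere. Taking $a=(1,-j)$ and writing $F_{\phi,g}(j)=1+j^2+S_{\phi,g}(j)$, we obtain

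$$\tfrac12F_{\phi,g}(j)\le1+j^2+\hat S_{\phi,g}(j)\le\tfrac32F_{\phi,g}(j)\qquad\text{for all }j\in\mathbb R.\tag{11}$$

By a union bound, (5) and (11) hold for all $(\phi,g)$ except with probability $(16+42)|\Phi||\mathcal G|e^{-L}\le\delta$. We work on this event. The objective is then continuous and coercive in $j$, so a minimizer exists.

*Step 2: the realizable feature has a small score.* Let $j^\star=(1-\gamma)\mu_{\phi^\star}^\top\theta^\star$, so that $|j^\star|\le W$. For $(\phi^\star,j^\star)$,

$$\mathbb E[y-z^\top\theta^\star\mid x]=(\mathcal Tf^\star-f^\star)(x)/2.$$

For every $g$, the vector $u$ is a function of $x$, and $\mathbb Euu^\top\preceq I$. Thus $\|\mathbb E[uf]\|\le\|f\|_\nu$ for every scalar $f(x)$, and so $\|b-A\theta^\star\|\le(1+W)\varepsilon/2$.

Proposition 3.1 gives $\sqrt{S_{\phi^\star,g}(j^\star)}\le4(1+W)$, and therefore $F_{\phi^\star,g}(j^\star)\le17(1+W)^2$. By optimality and (11),

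$$\max_gF_{\hat\phi,g}(\hat\jmath)\le51(1+W)^2.\tag{12}$$

*Step 3: a small score gives a small residual.* Take $g,M,M'$ for $\hat\phi$ from Assumption 4.1. From now on, $\psi,u,z,y,A,b$ refer to $(\hat\phi,g,\hat\jmath)$. By (12) and Proposition 3.1, there is $\theta$ with

$$|\hat\jmath|+\|\theta\|\lesssim1+W,\qquad\|b-A\theta\|\lesssim(1+W)\varepsilon.$$

Define

$$e(x)=2\mathbb E[y-z^\top\theta\mid x]=r-\hat\jmath+(1-\gamma)\mu_{\hat\phi}^\top\theta-\theta^\top(\hat\phi-\gamma P\hat\phi).$$

Then $e=v^\top\psi+e_0$, where

$$v=2\big((1-\gamma)\mu_{\hat\phi}^\top\theta-\hat\jmath,\ \ 1,\ \ (M^\top-I)\theta,\ \ M'^\top\theta\big),\qquad e_0=\theta^\top(\gamma P\hat\phi-M\hat\phi-M'g).$$

We have $\|v\|\lesssim1+W$ and $\|e_0\|_\nu\lesssim(1+W)\varepsilon$. Since $\mathbb E[ue]=2(b-A\theta)$, it follows that $\|\mathbb E[u\psi^\top v]\|\lesssim(1+W)\varepsilon$. By the right side of (5),

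$$\|v^\top\psi\|_\nu^2=\big\langle(2(\hat\Sigma+\tau I))^{1/2}v,\ \mathbb E[u\psi^\top v]\big\rangle\lesssim\big(\|v^\top\psi\|_\nu+\sqrt\tau\|v\|\big)(1+W)\varepsilon.$$

Solving this quadratic inequality gives $\|v^\top\psi\|_\nu\lesssim(1+W)\varepsilon$. Hence $\|e\|_\nu\lesssim(1+W)\varepsilon$.

*Step 4: evaluation error.* By (1),

$$\mathbb E_{d_{p_0}}e=(1-\gamma)\Big(V_{p_0}-\hat V+\theta^\top(\mu_{\hat\phi}-\mathbb E_{p_0}\hat\phi)\Big).\tag{13}$$

The last term is zero, and Cauchy–Schwarz gives $|\mathbb E_{d_{p_0}}e|\le\sqrt{C(p_0)}\|e\|_\nu$. This proves the first claim.

For the simultaneous claim, Assumption 4.1 remains true when $L$ increases to $L'$. Extend the union bound in Step 1 over the points of the net. Steps 1 to 3 used only $\|\mu_\phi\|\le1$, so they now hold for every $p_0$. The last term inside the parentheses in (13) is at most $\|\theta\|/\sqrt N$ in absolute value, and is absorbed by the bound. Finally, $d\le L'$ gives $\varepsilon(N,L')^2\le2L'/N$. ∎

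**Proof of Theorem 4.3.** Split the data into parts $\mathcal D_1,\mathcal D_2$, each of size at least $N/4$. For each $(\phi,g)$, choose the minimum-norm $\theta_{\phi,g}\in B_W$ satisfying

$$\theta_{\phi,g}^\top(\phi-g)=r\tag{14}$$

on $\mathcal D_1$. Discard the pair if there is no solution, or if the chosen solution violates (14) on $\mathcal D_2$. Among the remaining pairs, minimize

$$\ell(\phi,g)=\mathbb E_{\mathcal D_2}\|g-\gamma\phi'\|^2-\min_{\tilde g\in\mathcal G}\mathbb E_{\mathcal D_2}\|\tilde g-\gamma\phi'\|^2.$$

Return $\hat f=\theta_{\hat\phi,\hat g}^\top\hat\phi$, or $0$ if no pair remains. Write $g_\phi=\gamma P\phi$.

We first show that $(\phi^\star,g_{\phi^\star})$ survives. Suppose the observed vectors $\phi^\star(x_i)$ span a space of codimension $q$. The projection of the next vector onto its orthogonal complement has squared norm at most one, with mean at least $q\beta$. So the codimension drops with probability at least $q\beta$. Its expectation after $\mathcal D_1$ is therefore at most $d(1-\beta)^{N/4}\le\delta/2$, and these vectors span $\mathbb R^d$ except with probability $\delta/2$.

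By (BC), $\theta^\top(\phi^\star-g_{\phi^\star})-r=(\theta-\theta^+)^\top\phi^\star$ almost everywhere. Both sides are affine in $\theta$, so one null set serves for all $\theta\in B_W$. On the spanning event, the solutions of (14) on $\mathcal D_1$ are thus exactly the fixed points $\theta=\theta^+$. These exist and satisfy (14) almost everywhere, so the pair survives.

Now condition on $\mathcal D_1$. A pair that violates (14) on a set of $\nu$-mass above $4L/N$ survives with probability at most $e^{-L}$. Also let

$$Z_{\phi,g}=\|g-\gamma\phi'\|^2-\|g_\phi-\gamma\phi'\|^2.$$

This variable satisfies $|Z_{\phi,g}|\le4$, $\mathbb EZ_{\phi,g}=\|g-g_\phi\|_\nu^2$ and $\mathbb EZ_{\phi,g}^2\le16\,\mathbb EZ_{\phi,g}$. By Freedman's inequality, except with probability $e^{-L}$,

$$\mathbb E_{\mathcal D_2}Z_{\phi,g}\ge\tfrac12\|g-g_\phi\|_\nu^2-c_1L/N$$

for a universal $c_1$. Taking both union bounds over all pairs costs at most $\delta/2$. On the resulting event,

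$$\mathbb E_{\mathcal D_2}Z_{\hat\phi,\hat g}\le\ell(\hat\phi,\hat g)\le\ell(\phi^\star,g_{\phi^\star})=-\min_g\mathbb E_{\mathcal D_2}Z_{\phi^\star,g}\le c_1L/N,$$

so $\|\hat g-g_{\hat\phi}\|_\nu^2\le4c_1L/N$. With $\theta=\theta_{\hat\phi,\hat g}$,

$$\hat f-\mathcal T\hat f=[\theta^\top(\hat\phi-\hat g)-r]+\theta^\top(\hat g-g_{\hat\phi}).$$

The bracket is bounded by $1+2W$ and vanishes outside a set of mass at most $4L/N$. Thus $\|\hat f-\mathcal T\hat f\|_\nu\lesssim(1+W)\sqrt{L/N}$. Equation (1) and Cauchy–Schwarz finish the proof for all $p_0$. ∎

## D Proofs for the Lower Bounds

### D.1 Construction

There is a single action. Fix $0<\eta\le(1-\gamma)/16$ and an integer $1\le\ell\le\min\{d,\eta^{-2}\}$, to be chosen later. Put $\alpha_0=1$, $\alpha_1=1-\eta$, $m=192N^2$ and $\Omega=[\ell]\times\{\pm1\}^K$.

**States and data** The states are:

- a start state $s_0$, on which $p_0$ is concentrated, and a sink $\bot$;
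- two layers $\mathcal X_1=[m]$ and $\mathcal X_2=\Omega\times[m]$, whose coordinate in $[m]$ we call the *label*;
- padding states $s_1,s_4,\dots,s_d$;
- four outside states $o_b$, indexed by $b=(b_0,b_1)\in\{\pm1\}^2$.

The distribution $\nu$ gives mass $1/8$ to each of $s_0$, $\mathcal X_1$ and $\bot$, and mass $8/C$ to $\mathcal X_2$. The remaining mass, at least $3/8$, goes to the padding states. It is uniform within each group.

**Features** Let $\Phi=\{\phi_0,\phi_1\}$, where

$$\phi_j=\big(q_j,\ \tfrac12\mathbf 1_{\mathcal X_1},\ \tfrac12\mathbf 1_{s_0},\ \mathbf 1_{s_4},\dots,\mathbf 1_{s_d}\big).$$

The first coordinate is

$$q_j(s_0)=\frac1{8\alpha_j^2},\qquad q_j|_{\mathcal X_1}=\frac1{8\alpha_j},\qquad q_j|_{\mathcal X_2\cup\{s_1\}}=\frac18,\qquad q_j(o_b)=\frac{2\alpha_j-1+b_j}4,$$

and zero elsewhere. For $\kappa\in[K]$, let $g_\kappa=\xi_\kappa e_l$ at states of $\mathcal X_2$ whose $\Omega$-coordinate is $\omega=(l,\xi)$, and let $g_\kappa=0$ elsewhere. All these maps have norm at most one.

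**Transitions** An instance is indexed by $i\in\{0,1\}$, $\kappa\in[K]$, $v\in\{\pm1\}^\ell$, and a set $J\subset[m]$ of size $m/4$. Let $\sigma(l,\xi)=v_l\xi_\kappa$, which is positive on exactly half of $\Omega$. Let $U_\pm$ be uniform on $\{\sigma=\pm1\}\times J$. For $t\in\{-1,0,1\}$, define

$$\Gamma_t=\frac{U_++U_-+\delta_\bot}4+\sum_b\frac{1+2t(\alpha_i-\alpha_{1-i})b_{1-i}}{16}\,\delta_{o_b},\qquad\Gamma^\star=\alpha_iU_++(1-\alpha_i)\delta_\bot.$$

| Current state | Next-state law |
|---|---|
| $s_0$ | uniform on $J\subset\mathcal X_1$ |
| $\mathcal X_1$, label in $J$ | $U_+$ |
| $\mathcal X_1$, label outside $J$ | $(U_++2U_-)/3$ |
| $\mathcal X_2$, $\sigma=1$, label in $J$ | $\Gamma^\star$ |
| $\mathcal X_2$, $\sigma=1$, label outside $J$ | $(4\Gamma_1-\Gamma^\star)/3$ |
| $\mathcal X_2$, $\sigma=-1$ | $\Gamma_{-1}$ |
| $s_1$ | $\Gamma_0$ |
| $o_b$ | $\alpha_i\delta_{o_b}+(1-\alpha_i)\delta_\bot$ |
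| $\bot,s_4,\dots,s_d$ | $\delta_\bot$ |

Each row is a probability distribution, since $\Gamma^\star\le4\Gamma_1$.

**Rewards** Let $r_0=W(1-\gamma)/9$ and $r=\rho_i^\top\phi_i$, where

$$\rho_i=r_0(8,\,-2/\alpha_i,\,-2/\alpha_i^2,\,0,\dots,0).$$

Since $\alpha_i\ge31/32$, we have $\|\rho_i\|\le W(1-\gamma)\le1$. On the support of $\nu$, the reward equals $r_0\mathbf 1_{\mathcal X_2\cup\{s_1\}}$ in every instance.

### D.2 Lemmas

**Lemma D.1.** *Every instance satisfies (BC) with $\phi^\star=\phi_i$ and $\beta\gtrsim1/d$, and has $C_\infty(p_0)\le C$. It satisfies Assumption 4.1 with zero errors for $\mathcal G=\{g_1,\dots,g_K\}$. Its value $V_i$ depends only on $i$, and*

$$V_0-V_1\ge\frac{W\eta}{144(1-\gamma)}.$$

*Proof.* Direct calculation gives, for $j\in\{0,1\}$,

$$\mathbb E_{\Gamma_t}q_j=\frac{\alpha_j+t(\alpha_i-\alpha_j)}8,\qquad\mathbb E_{\Gamma^\star}q_j=\frac{\alpha_i}8=\mathbb E_{\Gamma_1}q_j.$$

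Let $M_j=\gamma(\alpha_je_1e_1^\top+e_2e_3^\top)$, which has norm $\gamma$. Going through the table, on the support of $\nu$ we get

$$\gamma P\phi_j=M_j\phi_j+\frac{\gamma(\alpha_i-\alpha_j)}8\,e_1v^\top g_\kappa,\tag{15}$$

where $v$ is padded with zeros. The second matrix has norm at most $\eta\sqrt\ell/8\le1$. This is part 2 of Assumption 4.1.

For $j=i$, (15) gives $\theta^+=\rho_i+M_i^\top\theta$, which has norm at most $W$ whenever $\|\theta\|\le W$. So $\phi_i$ is Bellman complete.

For coverage, consider the values of $\phi_i$ on $s_1,\mathcal X_1,s_0,s_4,\dots,s_d$. They form a block diagonal matrix, consisting of an identity block and a triangular $3\times3$ block with diagonal $(1/8,1/2,1/2)$ and entries bounded by one. Its inverse has norm bounded by a universal constant. Each of these groups has mass at least $1/(8d)$, so $\beta\gtrsim1/d$. This proves (BC), and with it part 1 of Assumption 4.1.

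Starting from $s_0$, the process can visit only $s_0$, $J\subset\mathcal X_1$, $\{\sigma=1\}\times J$ and $\bot$. Its occupancy is uniform on each of these sets. Their $\nu$-masses are $1/8$, $1/32$, $1/C$ and $1/8$, so $C_\infty(p_0)\le C$.

Finally, $V_i=\gamma^2r_0/(1-\gamma\alpha_i)$. Therefore

$$V_0-V_1=\frac{\gamma^3r_0\eta}{(1-\gamma)(1-\gamma+\gamma\eta)}\ge\frac{W\eta}{144(1-\gamma)}.\qquad∎$$

Let $\mathbb P_i$ be the law of the dataset when $\kappa,v,J$ are drawn independently and uniformly. Put $\lambda=8N\eta^2/C$.

**Lemma D.2.** *If $\min\{\lambda,\lambda^2/(2\ell)\}\le L_K/16$, then $\mathrm{TV}(\mathbb P_0,\mathbb P_1)\le1/3$. If $\lambda\le L_K/16$, the same holds when $v$ is fixed instead of random.*

*Proof.* Observed rewards are the same function of the state in every instance, so we ignore them. Call a state with its label removed its *shape*.

We first remove the labels. Condition on $\kappa$, $v$, all shapes in the dataset, and whether each observed label belongs to $J$. The law of these variables does not depend on $J$. Given $J$ as well, the at most $2N$ labels are independent, and each is uniform on $J$ or on its complement. They are distinct except with probability at most $8N^2/m$.

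Given distinctness and averaging over $J$, their law is invariant under permutations of $[m]$, so it is uniform on distinct tuples. Independent uniform labels have the same conditional law and obey the same collision bound. Hence replacing all labels by independent uniform labels changes $\mathbb P_i$ by at most $8N^2/m=1/24$ in total variation.

It remains to compare the shapes. Averaging over the current label, a transition from $\mathcal X_1$ has next shape uniform on $\Omega$. A transition from $\omega\in\Omega$ has the shape law of $\Gamma_{\sigma(\omega)}$. Let $Q$ be the one-sample shape law obtained by using $\Gamma_0$ in the latter transitions. It does not depend on the instance.

The likelihood ratio with respect to $Q$ is $1+2(\alpha_i-\alpha_{1-i})\sigma(\omega)b_{1-i}$ on a transition $\omega\to o_b$, and is one otherwise. These transitions have total $Q$-probability $2/C$, and on them $\omega$ and $b$ are independent and uniform. So the inner product in $L_2(Q)$ of the likelihood ratios for $(\kappa,v)$ and $(\tilde\kappa,\tilde v)$ equals

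$$1+\frac{8\eta^2}C\,\mathbf 1\{\kappa=\tilde\kappa\}\frac{\langle v,\tilde v\rangle}\ell.$$

The $\chi^2$-divergence of the $N$-sample mixture from $Q^{\otimes N}$ is therefore at most

$$\frac{\mathbb E\exp(\lambda\langle v,\tilde v\rangle/\ell)-1}K.$$

The expectation is always at most $e^\lambda$. For independent uniform $v,\tilde v$, it equals $\cosh(\lambda/\ell)^\ell\le e^{\lambda^2/(2\ell)}$. Under either hypothesis of the lemma, the divergence is at most $((1+K)^{1/16}-1)/K\le1/16$.

Each shape mixture is thus within $1/8$ of $Q^{\otimes N}$ in total variation. Altogether, $\mathrm{TV}(\mathbb P_0,\mathbb P_1)\le2/8+2/24=1/3$. ∎

### D.3 Main Result

**Proof of Theorem 5.1.** Write $n=N/C$ and choose $\eta=\min\{1-\gamma,\varepsilon_0\}/16$. Then $\lambda=8n\eta^2$.

*Case 1.* Take $\ell=\min\{d,\lfloor\eta^{-2}\rfloor\}$, so that $1/\ell\le\max\{1/d,2\eta^2\}$. If $L_K/n$ is the larger summand in $\varepsilon(n,L_K)^2$, then $\eta^2\le L_K/(128n)$, and so $\lambda\le L_K/16$. Otherwise,

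$$\eta^2\le\frac1{128}\min\left\{\frac{\sqrt{dL_K}}n,\frac{L_K^{1/3}}{n^{2/3}}\right\},\qquad\text{so}\qquad\frac{\lambda^2}{2\ell}\le\max\left\{\frac{32n^2\eta^4}d,\ 64n^2\eta^6\right\}\le\frac{L_K}{16}.$$

*Case 2.* Take $\ell=1$ and fix $v=1$. Then $\lambda\le L_K/16$. Let $\mathcal G$ consist of all maps $\gamma P\phi_j$ arising in the family. By (15) and the transitions at $o_b$, these maps do not depend on $J$. There are two with $j=i$ and at most $2K$ with $j\ne i$. Hence (G) holds with $|\mathcal G|\le2K+2$.

In both cases, Lemma D.2 gives $\mathrm{TV}(\mathbb P_0,\mathbb P_1)\le1/3$. An estimate with error less than $(V_0-V_1)/2$ identifies $i$, while every test of $\mathbb P_0$ against $\mathbb P_1$ has average error probability at least $(1-1/3)/2=1/3$. By Lemma D.1, some instance therefore has

$$|\hat V-V_{p_0}|\ge\frac{W\eta}{288(1-\gamma)}=\frac W{4608}\min\left\{1,\frac{\varepsilon_0}{1-\gamma}\right\}$$

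with probability at least $1/3$. ∎
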